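\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\Li}{L_{\mathrm{iid}}}
\newcommand{\La}{L_{\mathrm{ad}}}
\newcommand{\Hi}{H_{\mathrm{iid}}}
\newcommand{\Ha}{H_{\mathrm{ad}}}

\title{The price of allowing adaptive decisions\\ in confidence intervals for causal effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We ask how short a confidence interval for a causal effect can be
  on a given IID source when it must be valid for all IID sources,
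  and when it must also be valid for decisions that depend on the past.
  For the three-variable back-door graph with finite domains
  we answer both questions for every positive source,
  up to an arbitrarily small additive error in the length
  and a constant factor in the sample size.
  The intervals may be randomized and tuned to the source,
  and the confidence level is fixed and at least $3/4$.
  It follows that, up to the same additive error,
  whatever $n$ observations achieve under the first requirement,
  $O(n^2/\ln n)$ observations achieve under the second.
  This order cannot be improved, even for data from a randomized experiment.
  For the front-door graph with a many-valued decision,
  order $n^2$ can be necessary.
\end{abstract}

\section{Introduction}

A confidence interval for a causal effect is more useful
if it stays valid when the decision maker reacts to earlier observations.
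Vovk and Wang \cite{VW} call this the strong interpretation of a causal diagram.
Their intervals for the back-door criterion pay for it with an iterated logarithm,
and they show that such a term must appear on some data sequences
\cite[Sect.~6]{VW}.
They ask for further lower bounds.
Their own has a confounder with only one value, or \emph{stratum}.
We show that with many strata the price can be polynomial,
that it is then paid on typical IID data,
and we find its worst-case order.

In Sect.~\ref{sec:effect} we define the optimal length of an interval
at an IID source $P$ on the three-variable back-door graph.
Sects.~\ref{sec:IID} and~\ref{sec:adaptive} give formulas for it
under IID validity and under the strong interpretation.
They hold for every positive $P$,
up to an additive $\epsilon$ in the length and a factor in the sample size
that depends only on $\epsilon$ and the confidence level.
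The intervals attaining them are valid everywhere,
but are tuned to the distribution of the confounder and the decision under $P$.
As an illustration, take $K$ equally likely strata and decisions made by a fair coin.
The intervals of \cite{VW} are vacuous until the number of observations is of order $K^3$.
For the optimal length to tend to zero,
it is enough to have $N\gg\sqrt K$ observations under IID validity,
while $N\ge K^{1-o(1)}$ is necessary under the strong interpretation.

In Sect.~\ref{sec:price} we compare the two formulas and obtain our main result:
in the worst case, and up to the same $\epsilon$,
the strong interpretation turns a sample size $n$ into one of order $n^2/\ln n$.
Sect.~\ref{sec:fair} gives an example where a polynomial gap persists
although all decision probabilities are known to be close to $1/2$.
Sect.~\ref{sec:front} shows that the bound $n^2/\ln n$ fails for the front-door criterion,
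and Sect.~\ref{sec:conclusion} lists open questions.

The closest separations that we know of come from distribution testing.
Garg et al.\ \cite{GPSV} note that testing uniformity on $K$ points
takes order $K$ rather than $\sqrt K$ observations
when these are not identically distributed.
Blanc and Valiant \cite{BV} compare adversaries who corrupt a sample
after and before seeing it.
When each point has boundedly many possible corruptions,
they place the worst-case increase in sample size
between $n^2$, up to logarithms, and $n^4$.
Dimension-dependent costs of adaptivity are also known in linear regression;
see \cite{Lin} and the references there.
For IID data with many strata,
the minimax rate of point estimation under overlap is given by \cite{ZBHK,TS}.
Those results concern the hardest source rather than each source separately.

\section{Causal effect and optimal lengths}
\label{sec:effect}

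Until Sect.~\ref{sec:front} our graph has the arrows $Z\to X$, $Z\to Y$, and $X\to Y$.
The domains $\mathbf{X},\mathbf{Y},\mathbf{Z}$ are finite,
$\left|\mathbf{X}\right|,\left|\mathbf{Y}\right|\ge2$,
and $\tilde x\in\mathbf{X}$ and $y\in\mathbf{Y}$ are fixed.
A \emph{system} consists of a distribution of $Z$
and a conditional distribution of $Y$ given $(X,Z)$.
A \emph{rule} specifies, for each step $t$,
the distribution of $X_t$ given $Z_t$ and all earlier observations.
It is \emph{stationary} if this distribution is a fixed function of $Z_t$.
At each step, $Z_t$ and $Y_t$ are drawn afresh from the system and $X_t$ from the rule.
Step $t$ is a \emph{visit} to the stratum $Z_t$,
and it is \emph{treated} if $X_t=\tilde x$.

A \emph{source} is a positive probability measure $P$
on $\mathbf{X}\times\mathbf{Y}\times\mathbf{Z}$.
It amounts to a system and a stationary rule.
We write
\[
  w_z:=P(z),\qquad
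  \pi_z:=P(\tilde x\mid z),\qquad
  \mu_z:=P(y\mid\tilde x,z).
\]
The \emph{causal effect} $\theta:=\sum_z w_z\mu_z$ depends only on the system.

Fix $\delta\in(0,1/4]$.
An \emph{interval estimator} $C$ maps $N$ observations,
and possibly independent auxiliary randomness,
to a closed subinterval of $[0,1]$ (the empty interval has length 0).
It is \emph{IID-valid} if it covers $\theta$ with probability at least $1-\delta$
for every system and every stationary rule.
It is \emph{strongly valid} if this holds for every system and every rule.
Allowing zero probabilities in systems and rules does not change these notions:
the intervals are closed, so the coverage probability is upper semicontinuous,
and validity passes to limits.

The \emph{optimal length} $\Li(P,N)$ is the infimum of all $h\ge0$ such that
\[
  P^N(\left|C\right|\le h)\ge1-\delta
\]
for some IID-valid $C$.
We define $\La(P,N)$ in the same way with strongly valid $C$.
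Both are nonincreasing in $N$, and $\Li\le\La$.
The data are the same in the two definitions, and only the guarantee differs.
Benchmarks attached to a single distribution are used, e.g.,
in \cite{CLX} for confidence intervals and in \cite{VV} for tests.
Lower bounds on $\La$ also apply to the $N$th interval
of a confidence sequence that is valid for every rule.

The letter $c$ stands for positive constants that depend only on $\delta$
and may change from line to line.

\section{The IID setting}
\label{sec:IID}

For real $n\ge1$, set
\begin{equation}\label{eq:Hi}
  S(n):=\{z: n\pi_z\sqrt{w_z}\ge1\},
  \qquad
  \Hi(n):=\sum_{z\notin S(n)}w_z(1-\pi_z).
\end{equation}
The results of Sects.~\ref{sec:IID}--\ref{sec:price} are proved in Appendix~\ref{app:1}.

\begin{theorem}\label{thm:IID}
  For every $\epsilon>0$ there is $A\ge1$, depending only on $\epsilon$ and $\delta$,
  such that every source $P$ satisfies
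  \[
    \Hi(AN)-\epsilon
    \le
    \Li(P,N)
    \le
    \Hi(N/A)+\epsilon.
  \]
  The lower bound holds for all $N\ge1$ and the upper bound for all $N\ge A$.
\end{theorem}

The strata outside $S(n)$ contribute their untreated mass,
as in Manski's bounds \cite{Manski}.
Estimating an individual $\mu_z$ requires $N\pi_z w_z\gtrsim1$,
which can be far more demanding than the condition in \eqref{eq:Hi}.
The difference arises because pairs of visits to the same stratum
let us check a conjectured vector $(\pi_z)$,
which can then be used for weighting.
The upper bound comes from the following more precise statement.

\begin{proposition}\label{prop:IID}
  For every source $P$, every $N$, and every real $n\ge1$,
  \[
    \Li(P,N)
    \le
    \Hi(n)
    +
    c\,\frac nN
    +
    c\,\sqrt{\frac1N\biggl(1+\sum_{z\in S(n)}\frac{w_z}{\pi_z}\biggr)}.
  \]
\end{proposition}

When $w_z=1/K$ and $\pi_z=1/2$ for all $z$, the choice $n=2\sqrt K$ gives
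\begin{equation}\label{eq:uniform}
  \Li(P,N)\le c\left(\frac1{\sqrt N}+\frac{\sqrt K}N\right).
\end{equation}
The same rate appears in \cite{ZBHK} for point estimation with homogeneous effects.
Our interval needs no such assumption.

\section{The adaptive setting with a fixed horizon}
\label{sec:adaptive}

For real $n\ge1$, set
\begin{equation}\label{eq:Ha}
  j_z(n):=\max\bigl\{j\in\{1,2,\dots\}:(n w_z/j)^j\ge w_z\bigr\},
  \qquad
  \Ha(n):=\sum_z w_z(1-\pi_z)^{j_z(n)}.
\end{equation}
The condition on $j$ is equivalent to $j\le n w_z^{1-1/j}$,
so it holds exactly for $j=1,\dots,j_z(n)$.
Informally, $j_z(n)$ is the largest number of visits
that we expect to see in $n$ steps among $1/w_z$ strata of probability $w_z$.
Both $\Hi$ and $\Ha$ are nonincreasing.

\begin{theorem}\label{thm:adaptive}
  For every $\epsilon>0$ there is $A\ge1$, depending only on $\epsilon$ and $\delta$,
  such that every source $P$ satisfies
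  \[
    \Ha(AN)-\epsilon
    \le
    \La(P,N)
    \le
    \Ha(N/A)+\epsilon.
  \]
  The lower bound holds for all $N\ge1$ and the upper bound for all $N\ge A$.
\end{theorem}

The probability of never being treated also determines the width
of the bounds of Chernozhukov et al.\ \cite{CFHN} for panel data with feedback,
and we borrow their use of the first treated outcome.
In a panel the number of visits is given.
Theorem~\ref{thm:adaptive} says that here its role is played
by an extreme number of visits, even when most strata are never visited.
Our interval treats the unusually often visited strata as a survey of all strata,
and it checks that this survey is representative.

\begin{corollary}\label{cor:steps}
  Let $w_z=1/K$ and $\pi_z=\pi$ for all $z$, and let $N=\lfloor K^\alpha\rfloor$,
  where $\pi,\alpha\in(0,1)$ are fixed.
  If $1-1/j<\alpha<1-1/(j+1)$ for an integer $j\ge2$, then, as $K\to\infty$,
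  \[
    \Li(P,N)\to0
    \qquad\text{and}\qquad
    \La(P,N)\to(1-\pi)^j.
  \]
\end{corollary}

\begin{proof}
  For fixed $A$ and large $K$,
  we have $S(N/A)=\mathbf{Z}$ and $j_z(N/A)=j_z(AN)=j$.
\end{proof}

For comparison, the half-widths in \cite[Theorems~1 and~3]{VW}
are at least $\sum_z(2n_z)^{-1/2}$,
where $n_z$ is the number of treated visits to $z$.
By convexity, this is at least $(K^3/2N)^{1/2}$.

\section{The price of the strong interpretation}
\label{sec:price}

The constants in the next theorem do not depend on the source or on the sizes of the domains.

\begin{theorem}\label{thm:price}
  For every $\epsilon\in(0,1/2)$ there are $c_1,c_2>0$,
  depending only on $\epsilon$ and $\delta$, with the following properties.
  \begin{itemize}
  \item[(a)]
    For every source $P$ and all integers $n\ge2$ and $N\ge c_1n^2/\ln n$,
    \[
      \La(P,N)\le\Li(P,n)+\epsilon.
    \]
  \item[(b)]
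    For every sufficiently large $n$ there is a source $P$,
    with $Z$ uniform and $X$ independent of $Z$, such that
    \[
      \Li(P,n)\le\epsilon
      \qquad\text{and}\qquad
      \La(P,N)\ge1-\epsilon\quad\text{for all }N\le c_2n^2/\ln n.
    \]
  \end{itemize}
\end{theorem}

The source in (b) is a randomized experiment.
Its number of strata is of order $(n/\ln n)^2$,
and its probability of treatment is of order $1/\ln n$.
The statistician may expect exactly this design but is not allowed to rely on it.
Robins and Ritov \cite{RR} showed how much can depend
on knowing the decision probabilities when the confounder is rich.
Theorem~\ref{thm:price} measures the cost of doing without that knowledge
under each of the two interpretations.

\section{The necessity of long intervals under nearly fair rules}
\label{sec:fair}

The lower bound in Theorem~\ref{thm:adaptive} uses deterministic rules,
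so one might hope to avoid it by assuming overlap.
Let $\mathbf{X}=\mathbf{Y}=\{0,1\}$, $\tilde x=y=1$, and $\eta\in(0,1/2)$.
Define $L_\eta$ as $\La$, but require validity only for the rules
whose probabilities of treatment always lie in $[1/2-\eta,1/2+\eta]$.
The theorems in this section and the next are proved in Appendix~\ref{app:2}.

\begin{theorem}\label{thm:fair}
  Fix $\eta\in(0,1/2)$.
  Let $\left|\mathbf{Z}\right|=N$,
  and let $P$ be uniform on $\mathbf{X}\times\mathbf{Y}\times\mathbf{Z}$.
  For all sufficiently large $N$,
  \[
    \Li(P,N)\le cN^{-1/2}
    \qquad\text{and}\qquad
    L_\eta(P,N)\ge N^{-3/\ln\ln N}.
  \]
\end{theorem}

On the same data, then, IID validity permits the parametric rate,
and validity for nearly fair adaptive rules permits no polynomial rate.
The rule in the proof introduces confounding at the first visit to a stratum
and uses the later visits to conceal it.

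\section{The front-door criterion}
\label{sec:front}

Now consider the graph $X\to Z\to Y$
with a hidden common parent $U$ of $X$ and $Y$, whose finite domain is unknown.
A system specifies the mechanisms of $U$, $Z$, and $Y$,
and a rule draws $X_t$ given $U_t$ and the past.
The causal effect is
\[
  \theta:=\sum_z P(z\mid\tilde x)\sum_u P(u)P(y\mid z,u),
\]
and $\Li$ and $\La$ are defined as before.

\begin{theorem}\label{thm:front}
  In the front-door graph, let $\left|\mathbf{X}\right|=K$,
  $\mathbf{Y}=\mathbf{Z}=\{0,1\}$, and $y=1$,
  and let $P$ be uniform on $\mathbf{X}\times\mathbf{Y}\times\mathbf{Z}$.
  Then \eqref{eq:uniform} holds for all $N$.
  If $K$ is sufficiently large, $\La(P,N)\ge1/20$ for all $N\le K/4$.
\end{theorem}

A length of $1/100$, say, is thus attained with $n=O(\sqrt K)$ observations
under IID validity, while the strong interpretation needs order $n^2$
to get below $1/20$.
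This limits the front-door analogues that are asked for in \cite[Sect.~8]{VW}.
The large domain of $X$ does not by itself explain the difference,
since Theorem~\ref{thm:price}(a) holds for every finite $\mathbf{X}$.

\section{Conclusion}
\label{sec:conclusion}

For the three-variable back-door graph we have described,
up to an additive $\epsilon$ and a constant factor in the sample size,
the optimal lengths at every source under both interpretations.
The following questions remain open.
\begin{itemize}
\item
  The additive $\epsilon$ hides terms of order $N^{-1/2}$,
  including the iterated logarithms of \cite{VW}.
  Is there a formula for $\La$ that is accurate up to a constant factor?
\item
  Our intervals are tuned to $(w_z,\pi_z)$, although not to $(\mu_z)$.
  How much is lost if one interval has to serve all sources?
\item
  What are the analogues of \eqref{eq:Hi} and \eqref{eq:Ha}
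  for the front-door criterion?
  Theorem~\ref{thm:front} treats only one family of sources.
\end{itemize}

\appendix
\section{Proofs for Sects.~\ref{sec:IID}--\ref{sec:price}}
\label{app:1}

We write the proofs for $\mathbf{X}=\mathbf{Y}=\{0,1\}$ and $\tilde x=y=1$.
For general domains, the intervals are computed
from the indicators of $X_t=\tilde x$ and $Y_t=y$.
In the lower bounds, an untreated visit to $z$ then draws $(X,Y)$
from $P(\cdot\mid z,X\ne\tilde x)$,
and a treated visit to an unmodified stratum draws $Y$ from $P(\cdot\mid\tilde x,z)$.
Nothing else changes.
We set $w(B):=\sum_{z\in B}w_z$.

\subsection*{Lower bounds}

Fix the class of rules for which validity is required.
A random pair $(\theta,O)$ is \emph{admissible}
if it is distributed as the causal effect and the $N$ observations
of a randomly chosen system and rule from that class.

\begin{lemma}\label{lem:coupling}
  Let $(\theta^0,O^0)$ and $(\theta^1,O^1)$ be admissible pairs
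  and let $O\sim P^N$, all on one probability space.
  If $O^0=O^1=O$ and $\theta^1-\theta^0\ge h$ with probability greater than $3/4$,
  then the optimal length at $P$ is at least $h$.
\end{lemma}

\begin{proof}
  Run a valid $C$ on the three samples with the same auxiliary randomness.
  Each event $\theta^s\notin C(O^s)$ has probability at most $\delta$.
  Hence $\P(\left|C(O)\right|\ge h)>3/4-2\delta\ge\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:IID}]
  We use the second moment method, as in lower bounds for testing uniformity
  \cite{Paninski}.
  Let $\eta\in(0,1)$, $A\ge10/\eta^3$, $n:=AN$, and
  \[
    \Lambda:=\{z\notin S(n):\pi_z\le1-\eta\}.
  \]
  Include each $z\in\Lambda$ in a random set $B$ independently
  with probability $\beta_z:=(1-\eta)(1-\pi_z)$.
  Note that $\max(\eta,\pi_z)\le1-\beta_z\le\eta+\pi_z$.
  Replace $\pi_z$ by 0 on $B$ and by $\pi_z/(1-\beta_z)$ on $\Lambda\setminus B$.
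  The changes $\Delta_z$ in $\pi_z$ are independent and centred,
  and $\left|\Delta_z\right|\le\pi_z/\eta$.
  For $s\in\{0,1\}$, replace $\mu_z$ by $s$ on $B$.
  The two resulting effects differ by $w(B)$,
  and the distribution $Q_B$ of an observation does not depend on $s$.

  If $B'$ is an independent copy of $B$, with changes $\Delta'_z$, then
  \[
    \sum_{o}\frac{Q_B(o)Q_{B'}(o)}{P(o)}=1+\Sigma,
    \qquad
    \Sigma:=\sum_{z\in\Lambda}\frac{w_z\Delta_z\Delta'_z}{\pi_z(1-\pi_z)},
  \]
  where $o$ ranges over single observations.
  The terms of $\Sigma$ are independent, centred,
  and at most $w_z\pi_z/\eta^3$ in absolute value.
  Also $\sum_{z\in\Lambda}w_z^2\pi_z^2\le n^{-2}$.
  By Hoeffding's lemma,
  \[
    1+\chi^2\bigl(\E Q_B^N\,\big\|\,P^N\bigr)
    =
    \E(1+\Sigma)^N
    \le
    \E e^{N\Sigma}
    \le
    \exp\frac1{2A^2\eta^6}
    <
    1.01.
  \]
  So the total variation distance is at most $0.05$,
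  and the data can be coupled with $O\sim P^N$
  so that they differ with probability at most $0.05$.

  Finally, $\E w(B)\ge\Hi(n)-2\eta$ and
  \[
    \Var w(B)\le\sum_{z\in\Lambda}w_z^2(\eta+\pi_z)\le\eta+1/n\le2\eta.
  \]
  By Chebyshev's inequality, $w(B)\ge\Hi(n)-7\sqrt\eta$
  except with probability $0.08$.
  Apply Lemma~\ref{lem:coupling}, with $\eta$ chosen so that $7\sqrt\eta\le\epsilon$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:adaptive}]
  Let $\eta\in(0,1)$, $A\ge20/\eta^2$, $n:=AN$, and $j_z:=j_z(n)$.
  For each $z$, draw in advance a list of independent Bernoulli$(\pi_z)$ decisions.
  The rule takes the $i$th entry of this list at the $i$th visit to $z$.
  Combined with the system of $P$ and averaged over the lists, it produces $O\sim P^N$.

  Call $z$ \emph{light} if $w_z\le\eta$ and \emph{heavy} otherwise.
  Let $B$ consist of the light strata whose lists start with $j_z$ zeros
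  and the heavy strata with $(1-\pi_z)^{j_z}\ge\eta$.
  Obtain $O^s$ from $O$ by replacing with $s$ the outcome
  of every treated visit to a stratum in $B$.
  Given the lists, these are the data of the same rule
  and of the system with $\mu_z=s$ on $B$.
  We get two admissible pairs with $\theta^1-\theta^0=w(B)$.

  A light stratum in $B$ is treated only if it has at least $k:=j_z+1\ge2$ visits.
  By the maximality of $j_z$, this many visits have probability at most
  \[
    \binom Nk w_z^k
    \le
    (e/A)^k(n w_z/k)^k
    \le
    (e/A)^2w_z.
  \]
  For a heavy stratum in $B$ we have $j_z\pi_z\le\ln(1/\eta)\le1/\eta$,
  and maximality gives $n w_z<j_z+1\le2j_z$.
  Its expected number of treated visits is therefore $N w_z\pi_z\le2/(A\eta)$.
  There are at most $1/\eta$ heavy strata,
  so $O^0=O^1=O$ except with probability $(e/A)^2+2/(A\eta^2)<1/8$.

  We have $\E w(B)\ge\Ha(n)-\eta$ and $\Var w(B)\le\eta$.
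  Hence $w(B)\ge\Ha(n)-5\sqrt\eta$ except with probability $1/16$.
  Apply Lemma~\ref{lem:coupling}, with $5\sqrt\eta\le\epsilon$.
\end{proof}

\subsection*{Upper bounds}

Here $w_z$ and $\pi_z$ refer to $P$ and are used to build the interval.
The true parameters, for which we check coverage, are $w'_z$, $\mu'_z$,
and, for stationary rules, $\pi'_z$.
Set $u_z:=w'_z/w_z$ and $\theta_R:=\sum_{z\in R}w'_z\mu'_z$.
We partition $\mathbf{Z}$, construct an interval for $\theta_R$ for each part $R$,
add these intervals, and intersect the sum with $[0,1]$.
``With high probability'' means with probability at least $1-\gamma$,
where $\gamma:=\delta/5$.
Each proof uses at most five such statements for coverage,
and at most five for the length under $P$.

Some statistics use two consecutive \emph{batches} of observations,
whose sizes are independent Poisson variables with mean $m:=N/4$.
If the total size exceeds $N$, we output $[0,1]$.
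This cannot harm coverage and has probability at most $2/N$.
We may assume $2/N\le\gamma$, by increasing $c$ or $A$,
and we count this event among the five for the length.
In the analysis we can then let the observations continue after step $N$,
extending the rule if necessary.

\begin{lemma}\label{lem:Manski}
  For every $R\subseteq\mathbf{Z}$ there is an interval
  that covers $\theta_R$ with high probability for every system and rule,
  and whose length under $P$ is at most $\sum_{z\in R}w_z(1-\pi_z)+c/\sqrt N$
  with high probability.
\end{lemma}

\begin{proof}
  Generate at each step the outcome $Y_t(1)$ that treatment would produce.
  Whatever the rule, the variables $1_{\{Z_t\in R\}}Y_t(1)$ are IID with mean $\theta_R$.
  Their average lies between the averages
  of $1_{\{Z_t\in R\}}X_tY_t$ and $1_{\{Z_t\in R\}}(X_tY_t+1-X_t)$.
  Extend this range by $(\gamma N)^{-1/2}$ on each side.
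  Both claims follow from Chebyshev's inequality.
\end{proof}

The next lemma is a weighted form of the collision tests
of distribution testing (cf.\ \cite{Paninski,VV}).
We use the following consequence of Young's inequality:
for each $\kappa>0$ there is $c_\kappa$ such that
\begin{equation}\label{eq:Young}
  \rho D+\rho D^{3/2}+\rho^2+\rho^2D\le\kappa D^2+c_\kappa\rho^2
  \qquad(D\ge0,\ 0<\rho\le1).
\end{equation}

\begin{lemma}\label{lem:check}
  Let $z$ range over a subset of $\mathbf{Z}$,
  and let known positive numbers $g_z,\lambda_z,\rho$ satisfy
  $g_z\ge w_z$, $g_z/\lambda_z\le\rho\sqrt{w_z}$, and $\rho\le1$.
  Suppose we observe independent $M_z,M_z^*\sim\Poi(\lambda_z f_z)$,
  with $f_z\ge0$ unknown, and let $D:=\sum_z g_z(f_z-1)^2$.
  There is a statistic $\bar D\ge0$ such that $D\le\bar D\le3D+c\rho$
  with high probability.
\end{lemma}

\begin{proof}
  The statistic $\hat D:=\sum_z g_z(M_z/\lambda_z-1)(M^*_z/\lambda_z-1)$ has mean $D$.
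  Put $d_z:=\left|f_z-1\right|$.
  The assumptions give $g_z/\lambda_z\le\rho$, $\sqrt{g_z}/\lambda_z\le\rho$,
  and $\sum_z g_z^2/\lambda_z^2\le\rho^2$.
  Therefore,
  \begin{align*}
    \Var\hat D
    &=
    \sum_z g_z^2\left(\frac{2d_z^2f_z}{\lambda_z}+\frac{f_z^2}{\lambda_z^2}\right)
    \le
    2\sum_z g_z^2\left(\frac{d_z^2+d_z^3}{\lambda_z}+\frac{1+d_z^2}{\lambda_z^2}\right)\\
    &\le
    2\bigl(\rho D+\rho D^{3/2}+\rho^2+\rho^2D\bigr).
  \end{align*}
  By \eqref{eq:Young} and Chebyshev's inequality,
  $|\hat D-D|\le D/2+c'\rho$ with high probability,
  where $c'$ depends only on $\delta$.
  Take $\bar D:=\max(0,2\hat D+2c'\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:IID}]
  Write $S:=S(n)$, $\rho:=n/m$, and $\sigma^2:=(1+\sum_{z\in S}w_z/\pi_z)/N$.
  We may assume $\rho\le1$.
  Lemma~\ref{lem:Manski} deals with the complement of $S$,
  and all sums below are over $S$.

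  Put $v_z:=w'_z\pi'_z/(w_z\pi_z)$, $\lambda_z:=m w_z\pi_z$, and
  \[
    D:=\sum_z w_z\bigl((u_z-1)^2+(v_z-1)^2\bigr).
  \]
  By the definition of $S$, we have $\sqrt{w_z}/\lambda_z\le\rho$.
  In each batch, the number of visits to $z$ is $\Poi(m w_zu_z)$,
  and the number of treated visits is $\Poi(\lambda_zv_z)$.
  Apply Lemma~\ref{lem:check} with $g_z=w_z$ to each kind of count and add the results.
  We obtain $\bar D$ with $D\le\bar D\le3D+c\rho$, except with probability $2\gamma$.

  The midpoint is a weighted mean with a second-order correction,
  in the spirit of \cite{RLTV}.
  Let $F_z$ be the number of observations $(X,Y,Z)=(1,1,z)$ in the first batch,
  divided by $\lambda_z$.
  Let $\hat u_z$ and $\hat v_z$ be the numbers of visits and of treated visits to $z$
  in the second batch, divided by $m w_z$ and $\lambda_z$, respectively.
  Set $G_z:=1+\hat u_z-\hat v_z$ and $T:=\sum_z w_zF_zG_z$.
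  Since $\E F_z=v_z\mu'_z$ and $u-v(1+u-v)=(u-v)(1-v)$,
  \[
    \left|\theta_S-\E T\right|
    =
    \Bigl|\sum_z w_z\mu'_z(u_z-v_z)(1-v_z)\Bigr|
    \le
    2D.
  \]

  Put $d_z:=\left|u_z-1\right|+\left|v_z-1\right|$, so that $\sum_z w_zd_z^2\le2D$.
  The variables $F_z$ and $G_z$ are independent.
  Their means are at most $1+d_z$ in absolute value,
  and their variances are at most $(1+d_z)/\lambda_z$ and $4(1+d_z)/\lambda_z$.
  Different strata are also independent, so
  \begin{align*}
    \Var T
    &\le
    \sum_z w_z^2\left(\frac{5(1+d_z)^3}{\lambda_z}+\frac{4(1+d_z)^2}{\lambda_z^2}\right)\\
    &\le
    80\sigma^2+20\rho(2D)^{3/2}+8\rho^2(1+2D).
  \end{align*}
  By \eqref{eq:Young} and Chebyshev's inequality,
  $\left|T-\theta_S\right|\le3D+c(\sigma+\rho)$ with high probability.
  Use the midpoint $T$ and the half-width $3\bar D+c(\sigma+\rho)$.
  Under $P$ we have $D=0$, so $\bar D\le c\rho$ except with probability $2\gamma$.
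\end{proof}

For the upper bound in Theorem~\ref{thm:IID}, take $n=N/A$
and note that $\sum_{z\in S(n)}w_z/\pi_z\le n\sum_z w_z^{3/2}\le n$.
The last two terms in Proposition~\ref{prop:IID} then add up to at most $c/\sqrt A$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:adaptive}]
  Let $\eta\in(0,1)$ and $a:=3/\eta$.
  We take $A\ge12/\eta^2$ sufficiently large in terms of $\eta$ and $\delta$,
  and set $n:=N/A$ and $j_z:=j_z(n)$.
  Partition $\mathbf{Z}$ into
  \[
    W:=\{z:a n w_z\pi_z\ge\eta\},
    \qquad
    V:=\{z\notin W:j_z\ge2,\ a n w_z\le j_z\},
  \]
  and the remainder $R$.

  \emph{The part $R$.}
  If $z\in R$, then either $j_z=1$ or $j_z\pi_z<a n w_z\pi_z<\eta$.
  In both cases $1-\pi_z\le(1-\pi_z)^{j_z}+\eta$.
  So Lemma~\ref{lem:Manski} gives an interval for $\theta_R$
  whose length under $P$ is at most $\sum_{z\in R}w_z(1-\pi_z)^{j_z}+c\eta$
  with high probability.

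  For the other two parts, draw in advance
  independent Bernoulli$(\mu'_z)$ variables $\xi_{z,i}$,
  and let the $i$th treated visit to $z$ have the outcome $\xi_{z,i}$.
  This gives the correct distribution of the data for every rule.
  The array $(\xi_{z,i})$, the sequence $(Z_t)$, and the batch sizes are independent.
  The rule only determines which entries of the array are revealed.

  \emph{The part $W$.}
  Let $k:=\lceil\eta^{-2}\rceil$,
  and let $\bar\xi_z$ be the average of $\xi_{z,1},\dots,\xi_{z,k}$.
  The variable
  \[
    \frac1N\sum_{t=1}^N1_{\{Z_t\in W\}}\bar\xi_{Z_t}
  \]
  has mean $\theta_W$.
  Conditioning on the array shows that its variance is at most $1/N+1/k\le2\eta^2$.
  For the strata with fewer than $k$ treated visits,
  replace $\bar\xi_z$ by 0 to get a lower bound and by 1 to get an upper bound.
  Extended by $c\eta$ on each side, this range covers $\theta_W$ with high probability.
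  Under $P$, the expected distance between the two bounds is at most
  \[
    \max_{z\in W}\P\bigl(\Bin(N-1,w_z\pi_z)<k\bigr).
  \]
  The binomial means are at least $A\eta/(2a)$,
  so by Chebyshev's inequality this is at most $\gamma\eta$ for large $A$.
  By Markov's inequality, the length is at most $c\eta$ with high probability.

  \emph{The part $V$: checking the weights.}
  All sums in the rest of the proof are over $V$.
  For $z\in V$ we have $w_z\le(n w_z/j_z)^{j_z}\le e^{-j_z}$.
  Together with $2\le j_z\le n w_z^{1-1/j_z}$, this gives
  \[
    \frac{j_z^2}{n\sqrt{w_z}}
    \le
    j_zw_z^{1/2-1/j_z}
    \le
    j_ze^{1-j_z/2}
    \le
    2.
  \]
  Let $M_z$ and $M_z^*$ be the numbers of visits to $z$ in the two batches.
  Their distribution does not depend on the rule.
  Lemma~\ref{lem:check} applies with $g_z=w_zj_z^2$, $\lambda_z=m w_z$, $f_z=u_z$,
  and $\rho=2n/m=8/A\le\eta^2$.
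  It gives a statistic $\bar D$ that, with high probability,
  is at least $D:=\sum_z w_zj_z^2(u_z-1)^2$ and, under $P$, is at most $c\eta^2$.
  By the Cauchy--Schwarz inequality,
  \begin{equation}\label{eq:CS}
    \sum_z w_zj_z\left|u_z-1\right|\le\sqrt D.
  \end{equation}

  \emph{The part $V$: the survey.}
  Let $r_z:=\P(\Poi(m w_z)\ge j_z)$.
  Since $m\ge a n$ and $a n w_z\le j_z$,
  \[
    r_z
    \ge
    \P\bigl(\Poi(a n w_z)=j_z\bigr)
    \ge
    (a/e)^{j_z}(n w_z/j_z)^{j_z}
    \ge
    w_z/\eta^2.
  \]
  Thus the Horvitz--Thompson weights $\omega_z:=w_z/r_z$ satisfy
  $\sum_z\omega_z^2r_z\le\eta^2$.
  Set
  \[
    T_1:=\sum_z\omega_z1_{\{M_z\ge j_z\}}\xi_{z,1},
    \qquad
    T_0:=\sum_z\omega_z1_{\{M_z\ge j_z\}}(1-\xi_{z,1}).
  \]
  Replacing each $u_z$ by $\min(u_z,1)$ in the distribution of $M_z$
  makes each sum stochastically smaller.
  After this replacement,
  \[
    (1-j_z\left|u_z-1\right|)\,r_z
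    \le
    \min(u_z,1)^{j_z}r_z
    \le
    \P(M_z\ge j_z)
    \le
    r_z.
  \]
  For the middle inequality, retain each of $\Poi(m w_z)$ points
  with probability $\min(u_z,1)$,
  and ask that there be at least $j_z$ points and that the first $j_z$ be retained.
  The smaller sums have variances at most $\eta^2$.
  By \eqref{eq:CS} and Chebyshev's inequality, each of
  \[
    T_1\ge\sum_z w_z\mu'_z-\sqrt D-c\eta,
    \qquad
    T_0\ge\sum_z w_z(1-\mu'_z)-\sqrt D-c\eta
  \]
  holds with high probability.
  Also $\left|\theta_V-\sum_z w_z\mu'_z\right|\le\sqrt D$ by \eqref{eq:CS}.
  Define the statistic $\bar T_s\ge T_s$
  by replacing the last factor in a term of $T_s$ with 1
  whenever the stratum has no treated visit in the first batch.
  Except with probability $3\gamma$, the value $\theta_V$ belongs to
  \begin{equation}\label{eq:survey}
    \Bigl[w(V)-\bar T_0-2\sqrt{\bar D}-c\eta,\ \ \bar T_1+2\sqrt{\bar D}+c\eta\Bigr].
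  \end{equation}

  It remains to bound the length of \eqref{eq:survey} under $P$.
  If $I_z$ indicates that the first $j_z$ visits to $z$ are untreated, then
  \[
    \bar T_0+\bar T_1\le\sum_z\omega_z1_{\{M_z\ge j_z\}}(1+I_z).
  \]
  Under $P$ the terms on the right are independent.
  Their sum has mean $w(V)+\sum_z w_z(1-\pi_z)^{j_z}$ and variance at most $4\eta^2$.
  So, except with probability $2\gamma$,
  the length is at most $\sum_z w_z(1-\pi_z)^{j_z}+c\eta$.

  The three lengths add up to at most $\Ha(n)+c\eta$.
  Choose $\eta$ with $c\eta\le\epsilon$.
\end{proof}

\subsection*{Comparison of the two formulas}

\begin{lemma}\label{lem:compare}
  For every source and all real $n\ge2$ and $s\ge1$,
  \[
    \Ha\bigl(2s^2n^2/\ln n\bigr)\le\Hi(n)+e^{-s}.
  \]
\end{lemma}

\begin{proof}
  Since $j_z\ge1$, the strata outside $S(n)$ contribute at most $\Hi(n)$.
  Take $z\in S(n)$, drop the subscript, and put $j:=\lceil s/\pi\rceil\le2s/\pi$.
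  As $1\le1/w\le(n\pi)^2$,
  \[
    j w^{-(1-1/j)}
    \le
    \frac{2s}\pi(n\pi)^{2-\pi/s}
    =
    2s n^2\cdot\pi n^{-\pi/s}\cdot\pi^{-\pi/s}
    \le
    2s n^2\cdot\frac s{e\ln n}\cdot e^{1/e}
    \le
    \frac{2s^2n^2}{\ln n}.
  \]
  Hence $j_z(2s^2n^2/\ln n)\ge j$,
  and this stratum contributes at most $w(1-\pi)^j\le w e^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
  It suffices to prove both parts with $3\epsilon$ in place of $\epsilon$.
  Take one $A$ that works in Theorems~\ref{thm:IID} and~\ref{thm:adaptive},
  and let $s:=1/\epsilon$.
  If $N\ge2s^2A^3n^2/\ln n$, Lemma~\ref{lem:compare} applied at $An$ gives
  \[
    \La(P,N)
    \le
    \Ha(N/A)+\epsilon
    \le
    \Hi(An)+2\epsilon
    \le
    \Li(P,n)+3\epsilon.
  \]
  This proves (a).

  For (b), take $\pi_z=\pi:=\epsilon/(2\ln n)$, any $\mu_z\in(0,1)$,
  and $K:=\lfloor(n\pi/A)^2\rfloor$ equally likely strata.
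  Then $\Hi(n/A)=0$, so $\Li(P,n)\le\epsilon$.
  Suppose $AN<(K\ln K)/e$.
  For $k:=\lceil\ln K\rceil$ we have $(AN/(Kk))^k<e^{-k}\le1/K$,
  so $j_z(AN)\le k-1\le2\ln n$.
  Hence $\Ha(AN)\ge1-\epsilon$ and $\La(P,N)\ge1-2\epsilon$.
  Finally, $K\ln K\sim\epsilon^2n^2/(2A^2\ln n)$ as $n\to\infty$.
\end{proof}

\section{Proofs for Sects.~\ref{sec:fair} and~\ref{sec:front}}
\label{app:2}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
  The upper bound is \eqref{eq:uniform}.
  For the lower bound, let $j:=\lceil2\ln N/\ln\ln N\rceil$ and $\tau:=\eta2^{-j}$.
  Draw independent uniform signs $s_z\in\{-1,1\}$.
  The system has uniform $Z$, fair untreated outcomes, and
  \[
    \mu_z:=\tfrac12\bigl(1+\tau(s_z+\tau)\bigr).
  \]
  The rule keeps a number $b_z$ for each stratum, initially 0.
  At each of the first $j$ visits to $z$, it treats with probability
  \begin{equation}\label{eq:rule}
    \frac12\cdot\frac{1-\tau s_z}{1+b_zs_z}
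    =
    \frac12-\frac{(b_z+\tau)s_z}{2(1+b_zs_z)}.
  \end{equation}
  It then replaces $b_z$ by $2b_z+\tau$ if $X=0$,
  and by $-\tau+(2Y-1)\tau(1-\tau^2)$ if $X=1$.
  At later visits it uses a fair coin.
  The quantity $\left|b_z+\tau\right|$ starts at $\tau$,
  doubles after an untreated visit, and is at most $\tau$ after a treated one.
  So whenever \eqref{eq:rule} is used,
  $\left|b_z+\tau\right|\le\eta/2$ and $\left|b_z\right|\le\eta<1/2$.
  The probability \eqref{eq:rule} is therefore within $\eta$ of $1/2$.

  Average over the signs, and consider histories with at most $j$ visits to each stratum.
  We claim that, given such a history, the signs are independent with means $b_z$.
  Independence holds because each step contributes to the likelihood
  a factor involving only one sign.
  For the means we use induction.
  At a visit to $z$, by \eqref{eq:rule},
  the event $\{X=1,s_z=s\}$ has conditional probability $(1-\tau s)/4$.
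  So $X$ is a fair coin,
  and $s_z$ has mean $-\tau$ given $X=1$ and mean $2b_z+\tau$ given $X=0$.
  Given $X=1$, the mean of $\mu_z$ is $1/2$, so $Y$ is also a fair coin.
  Once it is seen, the mean of $s_z$ is $-\tau+(2Y-1)\tau(1-\tau^2)$ by Bayes's formula.
  This proves the claim.
  It also shows that each such history has the same probability as under $P$.

  The total variation distance between the averaged distribution of the data and $P^N$
  is thus at most the probability that some stratum has more than $j$ visits.
  This is at most $N/j!$, which tends to 0.
  The causal effect is $1/2+\tau^2/2+\tau\sum_z s_z/(2N)$.
  It is at least $1/2+\tau^2/4$ except with probability $4/(N\tau^2)\to0$.
  Apply Lemma~\ref{lem:coupling}, with $(1/2,O)$ as the other admissible pair.
  Since $2\ln4<3$, for large $N$ we get
  \[
    L_\eta(P,N)\ge\eta^24^{-j-1}\ge N^{-3/\ln\ln N}.
    \qedhere
  \]
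\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:front}]
  For a positive IID distribution $P'$ of the observations,
  the front-door formula makes $\theta$ a convex combination of the two numbers
  \[
    \sum_x P'(x)P'(Y=1\mid x,z),\qquad z\in\{0,1\}.
  \]
  Each is a back-door expression in which $X$ is the stratum and $Z$ the decision.
  Construct an interval for each by Proposition~\ref{prop:IID},
  with $n=2\sqrt K$ and with $\delta/4$ in place of $\delta$,
  and output their convex hull.
  Under $P$, with probability at least $1-\delta$,
  both intervals contain $1/2$ and have lengths bounded as in \eqref{eq:uniform}.
  This proves the upper bound.

  For the lower bound we may take $N=\lfloor K/4\rfloor$.
  Fill an urn with $2N$ independent balls,
  each bearing a uniform label from $\mathbf{X}$ and an independent fair bit.
  If a label $x\ne\tilde x$ occurs on exactly one ball,
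  let $X=x$ force $Z$ to equal the bit on that ball.
  For all other labels, let $Z$ be a fair coin.
  Call a ball \emph{closed} if its label forces $Z=0$.
  Let $U$ be Bernoulli$(\beta)$ with $\beta:=1/10$.
  In system $s\in\{0,1\}$, the outcome $Y$ equals $s$ if $U=Z=1$
  and is a fair coin otherwise.
  The two effects differ by $\beta/2=1/20$.

  At step $t$ the rule removes a ball from the urn and uses its label as $X_t$.
  Let $f_t$ be the fraction of closed balls before the draw.
  If $f_t<\beta$, the ball is chosen uniformly.
  Otherwise, the rule takes a closed ball with probability 1 when $U_t=1$,
  and with probability $(f_t-\beta)/(1-\beta)$ when $U_t=0$.
  The choice is uniform among the closed balls or among the others.

  Averaged over $U_t$, every draw is uniform.
  So the balls drawn, followed by the remaining balls in random order,
  form an IID sequence.
  Each $Z_t$ is either the bit on its ball or a fresh fair bit,
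  and which it is depends only on the labels.
  Hence the pairs $(X_t,Z_t)$ are IID and uniform.
  Adding independent fair outcomes gives $O\sim P^N$.
  Replacing the outcome by $s$ whenever $U_t=Z_t=1$ gives the data $O^s$ of system $s$.
  If $f_t\ge\beta$ for all $t\le N$, no replacement occurs and $O^0=O^1=O$.

  Let $G$ be the number of closed balls left after step $N$.
  Each ball is closed with probability $\frac12(1-1/K)^{2N}\ge1/4$, so $\E G\ge N/4$.
  Changing one ball in the IID sequence changes $G$ by at most 3.
  By the bounded differences inequality, $G\ge N/5$ with probability tending to 1.
  On this event, $f_t\ge G/(2N)\ge\beta$ for all $t\le N$.
  Lemma~\ref{lem:coupling}, whose proof does not use the graph,
  now gives $\La(P,N)\ge1/20$.
\end{proof}

\end{document}
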